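# Strategyproof Elections under Top-truncated Uncertainty: One Visible Choice versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon and Larson studied a manipulator who sees only the top parts of the other ballots, and showed that her problem can be NP-hard. We ask whether this uncertainty can remove the incentive to manipulate altogether. When voters regard the hidden parts as independent and uniformly random, the threshold lies between one and two visible choices. If only first choices are visible, then for $m$ candidates and a sufficiently large number $n$ of voters there is an anonymous, neutral, Pareto-efficient randomized protocol under which no single voter gains in expectation by misreporting. With probability at least $1-1/n$ it elects a candidate within $O(\sqrt{mn}\log n)$ votes of the plurality leader. For fixed $m$, this margin is optimal up to the logarithm. If two choices are visible, every unanimous protocol with the same incentive property has the winning probabilities of a random dictatorship, given the visible choices. Finally, for three candidates and visible first choices, we characterize the common, independent, full-support beliefs under which strategyproof protocols can respect clear majorities.

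## 1 Introduction

A group that decides by voting would like its members to report what they really prefer. With three or more candidates this is hard to arrange. By the Gibbard–Satterthwaite theorem [8, 17], a deterministic strategyproof protocol under which every candidate can win is a dictatorship. By Gibbard's later theorem [9], a strategyproof and Pareto-efficient randomized protocol is a *random dictatorship*: it elects the first choice of a randomly drawn voter. Starting with Bartholdi et al. [1], much work has therefore sought other barriers against manipulation.

Both theorems concern a manipulator who knows all the other ballots. Menon and Larson [14], building on Conitzer et al. [5], introduced *top-truncated uncertainty*, in which she sees only an initial part of each ballot. They proved that individual manipulation of several weighted protocols is then NP-hard. Worst-case hardness, however, leaves the incentive to manipulate in place. It is natural to ask whether hiding the rest of the ballots can remove that incentive, and how much must be hidden. Even first choices look dangerous, since they are what tells a plurality voter to abandon a hopeless favorite.

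The closest earlier work concerns ordinal Bayesian incentive compatibility, due to d'Aspremont and Peleg [7]. Majumdar and Sen [13] showed that many protocols have this property when voters hold a uniform prior and see nothing of the other ballots, while generic independent priors force dictatorship. Majumdar and Roy [12] studied randomized protocols for two voters, and Halpern et al. [10] studied correlated beliefs. Núñez and Pivato [15] approximate deterministic protocols by truthful randomized ones in large electorates whose beliefs are sufficiently diffuse. Our voters, in contrast, may know that the count is exactly tied. Birrell and Pass [2] and Carroll [4] allow small gains from lying, and Carroll also combines a plurality count with pairwise contests to offset incentives. Conitzer et al. [6] and Reijngoud and Endriss [16] treat partial information without probabilities. Holliday et al. [11] found experimentally that plurality scores are of limited use for manipulating protocols other than plurality.

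In this paper we show that, under uniform beliefs, Gibbard's theorem fails when one choice is visible and has a counterpart when two are. Our main result (Theorem 1) is an efficient, exactly strategyproof protocol for large electorates that agrees with plurality, with high probability, outside close elections. It accepts truncated ballots and extends to weighted voters. For a fixed number of candidates, and without efficiency, we obtain the same kind of approximation to scoring rules, their elimination versions, plurality with runoff, Copeland$^\alpha$ and maximin (Theorem 2). We then prove limits on accuracy (Theorems 3 and 4), on what may be visible (Theorems 5 and 6), and on beliefs (Theorem 7). All results concern deviations by a single voter. The longer proofs are in the appendix.

## 2 Preliminaries

There are $n$ voters and a set $C$ of $m\ge3$ candidates. A ballot is a *top order*: a ranking of a nonempty subset of $C$, with the other candidates tied below it. It is *complete* if it ranks everyone. A *random completion* appends the unranked candidates in uniformly random order.

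We write $e_x$ for the unit vector of $x$. A *count vector* records the number of first places of each candidate. We generally use $T$ for the counts of all $n$ voters and $t$ for those of $n-1$ voters. An *$x$-voter* is one whose ballot starts with $x$.

### 2.1 Voting Protocols

A protocol $f$ maps each profile $P$ to a lottery $f(P)$ over $C$. It is *anonymous* if it treats voters symmetrically and *neutral* if it treats candidates symmetrically. It is *unanimous* if a candidate ranked first by everyone wins with certainty. A protocol that only elects candidates ranked first by someone is unanimous and Pareto efficient. For the standard deterministic protocols we use the definitions in [14].

### 2.2 Manipulation

A utility function is *consistent* with a top order if it is nonincreasing along that order and constant on the unranked candidates. A *belief* of a voter is a distribution over the other ballots. *Sincere voting is optimal* under a belief if, for every top order and every consistent utility function, reporting that order maximizes her expected utility.

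**Definition 1 (Strategyproofness at depth $k$).** A protocol is strategyproof at depth $k$ if sincere voting is optimal for every voter who sees the first $k$ entries of each other ballot, whatever they are, and believes those ballots to be independent random completions of what she sees.

Depth 0 is the uniform-prior setting of [13], and depth $m-1$ is the setting of [9]. By averaging, strategyproofness at depth $k+1$ implies strategyproofness at depth $k$. Our main result covers more beliefs than the uniform one.

**Definition 2 (Fair belief).** A belief is fair if the other ballots are independent, each has a known first choice, and for any two candidates $a,b$ other than that first choice, the ballot is as likely to put $a$ above $b$ as $b$ above $a$.

The ballots in a fair belief may be truncated and need not be identically distributed. Optimality is preserved under mixtures of beliefs, so our results also cover voters who see only the plurality scores or a noisy poll of first choices.

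Fix a voter and a belief. Let $q(\sigma)$ be the expected lottery when she reports the complete ballot $\sigma$, and put
$$F(S)=\max_\sigma\sum_{z\in S}q_z(\sigma).$$
The function $F$ is monotone. The following observation goes back to Gibbard [9].

**Lemma 1.** *If sincere voting is optimal, then $\sum_{z\in S}q_z(\sigma)=F(S)$ for every initial segment $S$ of $\sigma$. Hence $q_z(\sigma)=F(U\cup\{z\})-F(U)$, where $U$ is the set of candidates above $z$ in $\sigma$.*

*Proof.* The indicator function of $S$ is consistent with $\sigma$. ∎

## 3 When Only First Choices Are Visible

### 3.1 Plurality

We begin with an example for three voters. If all first choices agree, elect that candidate. If exactly two agree, elect their candidate with probability $5/6$ and the third voter's with probability $1/6$. If all differ, let a random voter's ballot decide between the first choices of the other two.

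Consider a voter with a fair belief who reports $x$ first. If both others rank $a$ first, she gets $\frac56e_a+\frac16e_x$. If they rank $a$ and $b\ne a$ first, she gets
$$\tfrac16(e_a+e_b)+\tfrac13e_x+\tfrac13e_y,$$
where $y$ is whichever of $a,b$ she ranks higher. So sincere voting is optimal, although the protocol is not a random dictatorship. A supporter of a third candidate has as much influence on the contest between $a$ and $b$ as she could get by deserting her favorite.

To generalize this, let $g$ map count vectors of total $n$ to vectors in $\mathbb R^C$ with coordinate sum 1. Call $g$ *pairwise* if for every $t$ of total $n-1$ there are a vector $\beta(t)$ and numbers $\kappa(t)$ and $\lambda_{xv}(t)=\lambda_{vx}(t)$ such that
$$g(t+e_x)=\beta(t)+\kappa(t)e_x+\sum_{v\ne x}\lambda_{xv}(t)(e_x-e_v)\qquad\text{for all }x\in C.\tag{1}$$

**Lemma 2.** *Suppose that $g$ is pairwise with all $\kappa,\lambda\ge0$, and that for all $T$ and $z$,*
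$$\sum_{x\ne z:\,T_x\ge1}\sqrt{2T_x}\sum_{v\ne x,z}\lambda_{zv}(T-e_x)\le g_z(T).\tag{2}$$
*Then there is a protocol $f$ for which sincere voting is optimal under every fair belief, and $f_z(P)\le2g_z(T)$ whenever $P$ has count vector $T$.*

*Proof.* Complete all ballots independently at random. For distinct $z,v\ne x$, let $\psi^x_{zv}(P)\in\{-1,0,1\}$ be the sign of the margin of $z$ over $v$ among the $x$-voters. For independent fair signs $\xi_1,\dots,\xi_h$,
$$\mathbb E[\operatorname{sgn}(\xi_1+\dots+\xi_h)\mid\xi_1]=\pi(h)\,\xi_1,\qquad \pi(h)=\binom{2j}{j}4^{-j}\ge\frac1{\sqrt{2h}},$$
where $j=\lfloor h/2\rfloor$. Define
$$f(P)=g(T)+\sum_{x:\,T_x\ge1}\ \sum_{\{z,v\}\subseteq C\setminus\{x\}}\frac{\lambda_{zv}(T-e_x)}{\pi(T_x)}\,\psi^x_{zv}(P)\,(e_z-e_v).\tag{3}$$
The coordinates sum to 1, and (2) gives $0\le f_z\le2g_z$.

Consider a voter with a fair belief who faces counts $t$ and reports a complete ballot $\sigma$ starting with $x$. In (3), the terms indexed by first choices other than $x$ have mean zero. The mean of $\psi^x_{zv}/\pi(T_x)$ is $1$ if $\sigma$ puts $z$ above $v$, and $-1$ otherwise. Together with (1), this gives
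$$q(\sigma)=\beta(t)+\kappa(t)e_x+\sum_{z\succ_\sigma v}\lambda_{zv}(t)(e_z-e_v).$$
Every completion of her sincere ballot maximizes the utility of each term separately. A truncated report yields an average over its completions, so sincere voting is optimal. ∎

**Theorem 1.** *There is an absolute constant $K$ with the following property. If $m\ge3$, $0<\eta\le1/2$ and $n\ge Km^3\ln^2(n/\eta)$, there is an anonymous and neutral randomized protocol on top orders such that:*

1. *sincere voting is optimal under every fair belief, so the protocol is strategyproof at depth 1;*
2. *only candidates ranked first by someone can win;*
3. *on every profile, the candidates who trail the plurality leader by at least $K\sqrt{mn}\ln(n/\eta)$ votes win with total probability at most $\eta$.*

*For fixed $m$, the winning probabilities can be computed in time polynomial in $n$.*

The difficulty is that the symmetry $\lambda_{xv}=\lambda_{vx}$ must hold exactly. We obtain it from a version of the classical problem of points. Each candidate starts with its plurality score and gains further votes at random, and the first to reach a quota wins. The winning probabilities form the discrete gradient of minus the expected duration of this race, so their cross-differences are symmetric. We then correct the race, preserving the symmetry, so that candidates without first places cannot win.

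**Corollary 1.** *Let the voters have total weight $W$ and largest weight $w>0$, and put $\nu=W/w$. There is an absolute constant $K'$ such that, if $0<\eta\le1/2$ and $\nu\ge K'm^3\ln^2(\nu/\eta)$, some neutral protocol satisfies items 1–3 for weighted plurality scores, with margin $K'\sqrt{mWw}\ln(\nu/\eta)$.*

*Proof.* Put each voter $i$ on a committee independently with probability $w_i/w$. If its size lies in $[\nu/2,2\nu]$, apply Theorem 1 to it with error $\eta/2$. Otherwise elect the first choice of a random member. Items 1 and 2 hold for each committee. By Bernstein's inequality, with probability at least $1-\eta/2$ the size is in range and every committee count is within $O(\sqrt\nu\ln(\nu/\eta))$ of the weighted score divided by $w$. This gives item 3. ∎

### 3.2 Scoring Rules, Elimination Rules, Copeland$^\alpha$ and Maximin

A complete profile is *balanced* if, for each $x$, all rankings starting with $x$ occur equally often. A deterministic protocol $X$, defined for every number of voters, is *regular* if on balanced profiles a candidate with fewer first places than another is never the unique winner.

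A candidate is a *$\Delta$-safe winner* if it is the unique winner and remains so after any $\Delta$ or fewer complete ballots are added. In other words, no coalition of that size can manipulate destructively against it.

**Theorem 2.** *Fix $m$ and a regular protocol $X$. For all sufficiently large $n$ there are $\Delta=O_m(\sqrt n\log n)$ and a randomized protocol that is strategyproof at depth 1 and, on every complete profile with a $\Delta$-safe winner under $X$, elects that winner with probability at least $1-2/n$.*

*The following are regular: scoring rules with nonconstant vectors, elimination rules with a nonconstant vector in each round, plurality with runoff, Copeland$^\alpha$ for $\alpha\in[0,1]$, and maximin.*

Unlike Theorem 1, this result uses the uniform belief specifically and does not provide Pareto efficiency. It rests on the fact that a safe winner can differ from the plurality leader only on profiles that this belief makes very unlikely.

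### 3.3 Limits on Accuracy

For fixed $m$ and $\eta=1/n$, the next theorem shows that the margin in Theorem 1 is optimal up to its logarithmic factor.

**Theorem 3.** *Let $f$ be strategyproof at depth 1, let $\Delta$ be a positive integer, and let $\eta\le1/4$. Suppose that on every complete profile the candidates trailing the plurality leader by at least $\Delta$ win with total probability at most $\eta$. Then*
$$(\Delta+1)\left(5/\sqrt n+3\eta\right)\ge1/2.$$

Nor can the approximation to Copeland$^\alpha$ or maximin be made exact.

**Theorem 4.** *For odd $n\ge3$, no protocol that is strategyproof at depth 1 elects every Condorcet winner with certainty.*

*Proof.* Suppose one does. Let $n=2h+1$, with $h$ $a$-voters, $h$ $b$-voters and one $c$-voter. If a voter can give $x$ a majority by ranking it first, then her $F(\{x\})$ is 1. By Lemma 1, no candidate below $x$ on her ballot can then win, in any completion of the other ballots. Thus, of $a$ and $b$, only the one preferred by the $c$-voter can win. Also, no candidate that an $a$-voter ranks below $b$ can win.

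Fix an $a$-voter. If she ranks $b$ second, it follows that $q_a=1/2$. If she ranks $c$ second, $a$ can still win only when the $c$-voter prefers $a$ to $b$. In some of those completions every $a$-voter and $b$-voter ranks $c$ second, which makes $c$ the Condorcet winner. So now $q_a<1/2$. But both values equal her $F(\{a\})$. ∎

## 4 When Two Choices Are Visible

Let $f$ be strategyproof at depth 2. For a list $Q$ giving each voter's first two choices, let $g(Q)$ be the expectation of $f$ over independent random completions. Lemma 1 gives three facts about a change by one voter.

- **(a)** Changing $(x,y)$ to $(x,y')$ preserves $g_x$, which equals $F(\{x\})$.
- **(b)** *Swapping* $(x,y)$ to $(y,x)$ preserves $g_z$ for $z\notin\{x,y\}$, since in each completion the set above $z$ is unchanged.
- **(c)** Changing $(x,y')$ to $(x,y)$ cannot decrease $g_y$, since it maximizes $g_x+g_y$ and preserves $g_x$.

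**Theorem 5.** *If $f$ is unanimous and strategyproof at depth 2, there are $\omega_1,\dots,\omega_n\ge0$ with sum 1 such that $g(Q)=\sum_i\omega_ie_{x_i}$ for every $Q$, where $x_i$ is the first choice of voter $i$.*

For three candidates, two choices determine the ballot and this is the random dictatorship theorem. For more candidates, it shows that hiding the remaining $m-2$ positions does not change the attainable winning probabilities given $Q$. Dropping unanimity does not make it possible to respect majorities either.

**Theorem 6.** *If $f$ is strategyproof at depth 2, there is a complete profile on which a candidate has at least $2\lfloor n/3\rfloor$ first places but wins with probability at most $2/3$.*

*Proof.* Divide the voters as equally as possible among $(a,b)$, $(b,c)$ and $(c,a)$. Some two of $a,b,c$ have total probability at most $2/3$, say $b$ and $c$. Swap all the $(b,c)$ voters. By (b), we still have $g_c\le2/3$, so $f_c\le2/3$ on some completion. ∎

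## 5 Impact of Biased Beliefs

We return to visible first choices and ask how far fairness can be relaxed. A *belief model* gives, for each $x$, a distribution $\mu_x$ on complete ballots starting with $x$. Every voter believes that the other ballots are drawn independently from the distributions for their first choices. The protocol may depend on the model.

**Definition 3 (Bradley–Terry model, after [3]).** A belief model is Bradley–Terry if there are strengths $s_v>0$ such that, for every $x$ and all distinct $a,b\ne x$, the distribution $\mu_x$ puts $a$ above $b$ with probability $s_a/(s_a+s_b)$.

A sequence of protocols, one for each $n$, *respects clear majorities* if for every fixed $\zeta>0$ a candidate with at least $(1/2+\zeta)n$ first places wins with probability $1-o(1)$, uniformly over complete profiles.

**Theorem 7.** *Fix $m\ge3$ and a belief model. If the model is Bradley–Terry, some sequence of protocols respects clear majorities and makes sincere voting optimal under the model for every list of first choices. If $m=3$ and each $\mu_x$ has full support, the converse holds as well.*

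So the assumption on beliefs cannot simply be dropped. With three candidates, an arbitrarily small cyclic bias in the second choices rules out such protocols.

## 6 Conclusion and Future Work

Under uniform beliefs, top-truncated uncertainty can remove the incentive to manipulate a protocol that closely follows plurality. This is possible when one choice per ballot is visible, and impossible when two are. Table 1 collects the results.

| Visible part | Beliefs about the rest | Strategyproof randomized protocols |
|---|---|---|
| First choice | Fair | Can be efficient and follow plurality to within $O(\sqrt n\log n)$ votes |
| First choice | Uniform | Can elect the $O(\sqrt n\log n)$-safe winners of any regular protocol |
| First choice | Uniform | Cannot follow plurality to within $o(\sqrt n)$ votes |
| First choice, $m=3$ | Full-support model | Can respect clear majorities iff the model is Bradley–Terry |
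| First two choices | Uniform | Cannot respect clear majorities; if unanimous, match a random dictatorship given the visible choices |

**Table 1.** Results for fixed $m$ and large $n$. The first three rows allow error probability $O(1/n)$.

Several questions remain open. One is which belief models allow clear majorities to be respected when $m\ge4$. Another is whether the logarithm in Theorem 1 is needed. It would also be interesting to treat other partial views of a ballot, such as the unordered set of its top $k$ candidates, and deviations by coalitions.

## Appendix: Proofs

### Proof of Theorem 1

Add two dummy candidates to obtain $L=C\cup\{*,\circ\}$, and let $M=m+2$. Choose a power of two $\gamma\in(\eta/6,\eta/3]$, and set
$$\varepsilon=\frac1{3\sqrt{mn}},\quad \delta=\frac{\gamma}{n^5},\quad \theta=2M^2\delta,\quad N=\left\lceil\frac{64\ln(2/\delta)}{\varepsilon^2}\right\rceil,\quad \Delta=4\sqrt{N\ln(2/\delta)}.$$
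Then $N\ge4n$ and $\Delta=O(\sqrt{mn}\ln(n/\eta))$. For $K$ large enough, the assumption on $n$ gives
$$\Delta\le\frac{n-1}{M},\qquad \varepsilon\ge\frac2{n-2},\qquad 3m\theta\le\frac{\gamma}{n^3}.\tag{4}$$

**Step 1: the race.** Let $\Gamma(k)$ denote a sum of $k$ independent exponential variables of mean 1. Its density is $\varphi_k(s)=e^{-s}s^{k-1}/(k-1)!$. For $k\le N$ and $0\le s\le N$, the Chernoff bound shows that each of the events $\Gamma(k)\ge k+s$ and $\Gamma(k)\le k-s$ has probability at most $e^{-s^2/(4N)}$.

For a count vector $t$ on $L$ of total at most $n+1$, take independent $\Gamma_v\sim\Gamma(N-t_v)$. Let $r_v(t)$ be the probability that $\Gamma_v$ is the smallest, and let
$$\Phi_0(t)=-\mathbb E\min_v\Gamma_v=-\int_0^\infty\prod_v\Pr[\Gamma_v>s]\,ds.$$
Since $\Pr[\Gamma(k)>s]-\Pr[\Gamma(k-1)>s]=\varphi_k(s)$, for totals at most $n$ we have
$$r_v(t)=\Phi_0(t+e_v)-\Phi_0(t).\tag{5}$$

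If $z$ trails some candidate by $\Delta$, it can finish first only if one of their two finishing times deviates from its mean by $\Delta/2$ in the appropriate direction. Hence
$$r_z(t)\le2e^{-\Delta^2/(16N)}=\delta.\tag{6}$$
By (4), this applies whenever $t_z=0$ and the total is at least $n-1$.

For $t$ of total $n-1$ and $x\ne v$, put $d_{xv}(t)=r_v(t)-r_v(t+e_x)$. This is nonnegative, since an extra vote makes $x$ finish earlier. By (5), it is symmetric in $x$ and $v$. We also claim that
$$\sum_{v\in L\setminus\{z\}}d_{zv}(t)=r_z(t+e_z)-r_z(t)\le\varepsilon r_z(t)+\delta.\tag{7}$$
The equality holds because the $r_v$ sum to 1. For the inequality, let $k=N-t_z$. The ratio $\varphi_{k-1}(s)/\varphi_k(s)=(k-1)/s$ is at most $1+\varepsilon$ unless $s<(k-1)/(1+\varepsilon)$. For $\Gamma(k-1)$, this exception requires a downward deviation of at least $\varepsilon N/4$. Its probability is at most $e^{-\varepsilon^2N/64}\le\delta$.

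**Step 2: excluding candidates without first places.** If $T$ has total $n$ and $T_y=0$ for some $y\in L$, put $\rho(T)=Mr_y(T)$. This does not depend on the choice of $y$, and it lies in $[0,M\delta]$.

Define $\Phi_1$ on count vectors $U$ of total $n+1$ by induction on the size of the support. If no entry of $U$ equals 1, set $\Phi_1(U)=0$. Otherwise write $U=T+e_y$ with $T_y=0$, and set
$$\Phi_1(U)=\frac{\sum_{v\in\operatorname{supp}T}\Phi_1(T+e_v)-\rho(T)}{|\operatorname{supp}T|}.\tag{8}$$
The vectors on the right have smaller support than $U$, and different choices of $y$ give vectors $T$ that are permutations of each other. By induction, $\Phi_1$ is well defined, is invariant under permutations of $L$, and satisfies $-|\operatorname{supp}U|\,M\delta\le\Phi_1(U)\le0$.

Let $\Phi=\Phi_0+\Phi_1$. For $T$ of total $n$ with $T_y=0$, define
$$G_v(T)=\Phi(T+e_v)-\Phi(T+e_y).$$
By symmetry, this does not depend on $y$, and it vanishes if $T_v=0$. By (5) and (8),
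$$\sum_{v\in L}G_v(T)=(1-\rho(T))+\rho(T)=1,\qquad |G_v(T)-r_v(T)|\le\delta+M^2\delta\le\theta.$$

The restriction of $G$ to count vectors on $C$ is pairwise. To see this, for $t$ of total $n-1$ supported on $C$ and distinct $x,v\in C$, take
$$\beta^G_v=G_v(t+e_\circ),\qquad\kappa^G=G_\circ(t+e_\circ),\qquad\lambda^G_{xv}=G_v(t+e_\circ)-G_v(t+e_x).$$
Equation (1) holds in each coordinate $v\ne x$ by definition. It holds in coordinate $x$ because both sides sum to 1. Moreover,
$$\lambda^G_{xv}=\Phi(t+e_\circ+e_v)+\Phi(t+e_*+e_x)-\Phi(t+e_\circ+e_*)-\Phi(t+e_x+e_v),$$
which is symmetric in $x,v$ because the dummies are interchangeable. It vanishes if $t_v=0$, and hence also if $t_x=0$. Finally, $0\le d_{\circ v}(t)=d_{v\circ}(t)\le r_\circ(t)\le\delta$, so
$$\kappa^G\ge-\theta,\qquad|\lambda^G_{xv}-d_{xv}|\le3\theta.\tag{9}$$

**Step 3: restoring nonnegativity.** Let $H(T)$ be the following lottery. With probability $1/2$, elect the first choice of a random voter. Otherwise draw three distinct voters and elect their most frequent first choice, breaking ties uniformly. Then $H_z(T)\ge T_z/(2n)$, and $H_z(T)=0$ if $T_z=0$.

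Fix one voter and condition on the draw. If she is not drawn, or is drawn with two voters who agree, her report has no effect. If she is drawn alone, (1) holds with $\kappa=1$. If she is drawn with an $a$-voter and a $b$-voter, where $a\ne b$, then (1) holds with $\beta=(e_a+e_b)/3$, $\kappa=\lambda_{ab}=1/3$ and all other coefficients zero. Averaging shows that $H$ is pairwise, with
$$\kappa^H\ge\frac1{2n},\qquad\lambda^H_{xv}(t)=\frac{t_xt_v}{n(n-1)(n-2)}.$$

Put $g=(1-\gamma)G+\gamma H$, and mix the coefficients in the same way. By (4) and (9), $\kappa\ge\gamma/(2n)-\theta\ge0$. The coefficient $\lambda_{xv}$ is zero if $t_xt_v=0$, and is otherwise at least $\gamma/n^3-3\theta\ge0$. Likewise, $g_z(T)$ is zero if $T_z=0$ and positive otherwise.

**Step 4: verifying (2).** If $T_z=0$, both sides of (2) vanish. Otherwise fix $x\ne z$ with $T_x\ge1$, put $t=T-e_x$, and let $D$ be the left side of (7). Since $r_z(t)=r_z(T)+d_{xz}(t)\le r_z(T)+D$, inequality (7) gives $D\le2\varepsilon r_z(T)+2\delta$. Using (9) and (4), we obtain
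$$\sum_{v\in C\setminus\{x,z\}}\lambda^G_{zv}(t)\le2\varepsilon G_z(T)+3m\theta,\qquad\sum_{v\in C\setminus\{x,z\}}\lambda^H_{zv}(t)\le\frac{T_z}{n(n-2)}\le\varepsilon H_z(T).$$
Also $3m\theta\le\gamma/n^3\le\gamma\varepsilon H_z(T)$. Therefore $\sum_{v\ne x,z}\lambda_{zv}(t)\le2\varepsilon g_z(T)$. Since $\sum_x\sqrt{2T_x}\le\sqrt{2mn}$ and $2\varepsilon\sqrt{2mn}<1$, condition (2) follows.

Lemma 2 now gives a protocol satisfying item 1, and formula (3) is anonymous and neutral. Item 2 follows from $f_z\le2g_z$. By (6), the candidates trailing by at least $\Delta$ have total probability at most $2(m(\delta+\theta)+\gamma)\le3\gamma\le\eta$, which is item 3.

For the running time, note that $N\le n^2$. The race probabilities satisfy $r(t)=\frac1M\sum_vr(t+e_v)$ until some count reaches $N$. For fixed $m$, this recursion, the recursion (8), and the average over completions are all dynamic programs on polynomially many vectors of counts, with rational values of polynomial length. ∎

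### Proof of Theorem 2

Let $f$ be given by Theorem 1 with $\eta=1/n$, and let $\Delta_1$ be its margin. Put $\tau=\sqrt n\ln n$. Call a complete profile *typical* if, for every $x$, the number of occurrences of each ranking starting with $x$ is within $\tau$ of $T_x/(m-1)!$. Given all first choices and any one full ballot, Hoeffding's inequality shows that a random completion is atypical with probability at most $n^{-3}$ for large $n$.

Regard $X(P)$ as the uniform lottery on its winners. Let $D(P)=X(P)-f(P)$ on atypical profiles and $D(P)=0$ otherwise. Under uniform completions, let $D^0$ be the expectation of $D$ given all first choices, and let $D^i$ be its expectation given also ballot $i$. Consider the first-order Hoeffding projection
$$\widehat D=D^0+\sum_i(D^i-D^0).$$
Its coordinates sum to zero and have absolute value at most $(2n+1)n^{-3}\le1/(mn)$. Hence
$$f'=\left(1-\frac1n\right)(f+D-\widehat D)+\frac1{mn}\sum_ze_z$$
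is a lottery, and $f'_z\ge(1-1/n)(f+D)_z$. Extend $f'$ to top orders by random completion.

By independence, $D-\widehat D$ has mean zero given all first choices and any one ballot. A voter's expected lottery under $f'$ is therefore $1-1/n$ times that under $f$, plus a constant vector. So $f'$ is strategyproof at depth 1.

Let $\Delta=\Delta_1+(4\tau+1)m!$, and let $a$ be a $\Delta$-safe winner of $P$. If $P$ is atypical, then $(f+D)_a=1$. If $P$ is typical, we claim that $a$ leads every other candidate by at least $\Delta_1$ first places. Suppose this fails for $b$. Adding at most $2\tau m!$ ballots balances the profile. Adding equally many copies of each ranking starting with $b$, at most $\Delta_1+(2\tau+1)m!$ ballots in all, then puts $b$ strictly ahead of $a$. By regularity, this contradicts safety. Thus $(f+D)_a\ge1-1/n$ in both cases, and $f'_a\ge1-2/n$.

It remains to check regularity. Take a balanced profile with $T_a<T_b$.

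- Under a scoring rule, $x$ scores $\alpha_1T_x+\bar\alpha(n-T_x)$, where $\bar\alpha<\alpha_1$ is the mean of the other entries of the vector. So $b$ outscores $a$.
- Deleting a candidate preserves balance and the differences between the remaining first-place counts. So an elimination rule removes $a$ before $b$.
- The pairwise margin of $x$ over $y$ is $T_x-T_y$. If $a$ reaches the runoff, it therefore meets $b$ and loses. Under Copeland$^\alpha$, $b$ beats $a$ and everyone whom $a$ beats or ties. Under maximin, $a$ loses a contest while a plurality leader loses none. ∎

### Proof of Theorem 3

The inequality is immediate if $\Delta>n/5-2$, so assume otherwise. By averaging over permutations of the voters, we may take $f$ to be anonymous. Let $g(T)$ be its expectation given the counts $T$.

Put $h=\lfloor n/5\rfloor$ and $O=C\setminus\{a,b\}$, and fix $c\in O$. Consider a voter facing counts $t$ with $t_c=h$ and $t_a+t_b=n-1-h$. Whatever she reports, every member of $O$ trails by at least $n/5-3/2\ge\Delta$. Hence $F(O)\le\eta$.

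If $\sigma$ puts $a$ above $b$, Lemma 1 gives $q_a(\sigma)\ge F(\{a\})-\eta$. If it puts $b$ above $a$, then $q_a(\sigma)\le1-q_b(\sigma)\le1-F(\{b\})+\eta$.

Now let her be a $c$-voter with a random completion, and let $\xi=\pm1$ indicate whether she puts $a$ above $b$. Then
$$2\,\mathbb E[f_a\xi]\ge F(\{a\})+F(\{b\})-1-2\eta.$$
The signs of the $h+1$ $c$-voters are orthonormal, and by anonymity they have equal inner products with $f_a$. Bessel's inequality gives $\mathbb E[f_a\xi]\le1/\sqrt{h+1}$. Since $g_a(t+e_a)=F(\{a\})$ and $g_a(t+e_b)\ge1-F(\{b\})-\eta$, we conclude that
$$g_a(t+e_a)-g_a(t+e_b)\le\frac2{\sqrt{h+1}}+3\eta\le\frac5{\sqrt n}+3\eta.$$

Start with $T_c=h$, $T_a+T_b=n-h$ and $T_b-T_a\in\{\Delta,\Delta+1\}$. Moving at most $\Delta+1$ voters from $b$ to $a$, one at a time, gives $a$ a lead of at least $\Delta$. Along the way $g_a$ rises by at least $1-2\eta\ge1/2$. ∎

### Proof of Theorem 5

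The treatment of two first choices is in the spirit of direct proofs of Gibbard's theorem, such as [18].

**Two first choices.** Let the voters in a set $A$ report $(a,b)$ and the rest report $(b,a)$. By (b) and unanimity, only $a$ and $b$ have positive probability. Write $\omega_{ab}(A)=g_a$.

Change the second choices in $A$ arbitrarily. By (a), $g_a$ is unchanged. Swapping the other voters would give unanimity for $a$, so by (b) we still have $g_b=1-\omega_{ab}(A)$. By (a), this value persists when the other voters' second choices are changed too. Making the changes in the opposite order shows that $g_a=\omega_{ab}(A)$. So when there are at most two first choices, $g$ does not depend on the second choices.

Let $c$ be a third candidate. Swapping $(b,c)$ to $(c,b)$ outside $A$ gives $\omega_{ab}(A)=\omega_{ac}(A)$. Swapping $(a,c)$ to $(c,a)$ inside $A$ gives $\omega_{ab}(A)=\omega_{cb}(A)$. These moves connect all ordered pairs. We may therefore write $\omega(A)$, and the values on complementary sets sum to 1.

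**Additivity.** Partition the voters into $A_1,A_2,A_3$, reporting $(a,b)$, $(b,c)$ and $(c,a)$ respectively. Swapping $A_2$ leaves at most two first choices. So $g_a=\omega(A_1)$, and candidates outside $\{a,b,c\}$ have probability zero. In the same way, $g_b=\omega(A_2)$ and $g_c=\omega(A_3)$. Hence
$$\omega(A_1)+\omega(A_2)=1-\omega(A_3)=\omega(A_1\cup A_2).$$
Put $\omega_i=\omega(\{i\})$ and $D(Q)=g(Q)-\sum_i\omega_ie_{x_i}$. The coordinates of $D$ sum to zero, and $D$ satisfies (a)–(c).

**Induction.** We show that $D=0$ by induction on the number $j$ of distinct first choices. We have done so for $j\le2$. For $j\ge3$, let $a$ be any first choice and let $b,c$ be two others. We show that $D_a(Q)=0$. By (a), we may assume that all $a$-voters report $(a,b)$. Swapping them leaves $j-1$ first choices, so (b) gives
$$D_a+D_b=0,\tag{10}$$
whatever the second choices of the $c$-voters are.

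Obtain $Q'$ and $Q''$ from $Q$ by making all $c$-voters report $(c,a)$ and $(c,b)$, respectively. Swapping these voters also leaves $j-1$ first choices, so $D_b(Q')=0$ and $D_a(Q'')=0$. By (10) and (c),
$$D_a(Q)\le D_a(Q')=0,\qquad D_b(Q)\le D_b(Q'')=0.$$
Another use of (10) gives $D_a(Q)=0$.

Thus every first choice has its claimed probability. These probabilities sum to 1, so all other candidates have probability zero. ∎

### Proof of Theorem 7

**Sufficiency.** Put $p_{ab}=s_a/(s_a+s_b)$. Constants below depend on $m$ and the strengths. We take $n$ large, and use random dictatorship for small $n$.

Run the race of Theorem 1 on $C$, now with finishing times
$$\Gamma\big(\lceil n/2+n^{3/2}s_v\rceil-t_v\big)/s_v.$$
The calculation leading to (5) gives $r_v(t)=s_v(\Phi_0(t+e_v)-\Phi_0(t))$. It follows that
$$\lambda_{xv}(t)=\frac{r_v(t)-r_v(t+e_x)}{p_{vx}}$$
is nonnegative and symmetric, and that
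$$r(t+e_x)=r(t)+\sum_{v\ne x}\lambda_{xv}(t)\,p_{vx}(e_x-e_v).$$
All shape parameters are $\Theta(n^{3/2})$, so the proof of (7), with $\varepsilon=n^{-2/3}$, gives
$$r_z(t+e_z)-r_z(t)\le n^{-2/3}r_z(t)+e^{-\Omega(n^{1/6})}.$$
For $x\ne z$ we also have $r_z(t)\le r_z(t+e_x)+\lambda_{xz}(t)$. As in Step 4 of that proof, these imply
$$\sum_{v\ne z}\lambda_{zv}(T-e_x)\le O(n^{-2/3})\,r_z(T)+e^{-\Omega(n^{1/6})}.\tag{11}$$

Fix an orientation $(z,v)$ of each pair. For $x\ne z,v$ with $h=T_x\ge1$, take the indicator that more than $hp_{zv}$ of the $x$-voters put $z$ above $v$, and let $\psi^x_{zv}$ be this indicator minus its mean under the model. Given one $x$-voter's ballot $\sigma$, the mean of $\psi^x_{zv}$ is $\pi^x_{zv}(\mathbf 1[z\succ_\sigma v]-p_{zv})$, where
$$\pi^x_{zv}=\Pr\big[\operatorname{Bin}(h-1,p_{zv})=\lfloor hp_{zv}\rfloor\big]=\Omega(h^{-1/2}).$$
The estimate holds because this is the probability of a mode.

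Let $f^0$ be given by (3), with $r$ in place of $g$ and with these $\lambda$, $\psi$ and $\pi$. By (11),
$$|f^0_z-r_z|\le O(n^{-1/6})\,r_z+o(1/n).$$
So $f=(1-1/n)f^0+\frac1{mn}\sum_ze_z$ is a lottery. Extend it to top orders by random completion. A voter facing $t$ and reporting $\sigma$ expects $f^0$ to equal
$$r(t)+\sum_{(z,v)}\lambda_{zv}(t)\big(\mathbf 1[z\succ_\sigma v]-p_{zv}\big)(e_z-e_v).$$
Sincere voting maximizes the utility of every term.

If $T_a\ge(1/2+\zeta)n$, the expected finishing time of $a$ is smaller than every other by $\Omega(\zeta n)$, while all standard deviations are $O(n^{3/4})$. Hence $r_a=1-o(1)$ and $f_a=1-o(1)$.

**Necessity for $m=3$.** Let $p_{ab}\in(0,1)$ be the probability that a voter whose first choice is the third candidate puts $a$ above $b$. The model is Bradley–Terry exactly when
$$p_{ab}p_{bc}p_{ca}=p_{ba}p_{cb}p_{ac}.$$
Suppose it is not. After relabeling, the left side is larger. There are then positive $y_a,y_b,y_c$ with sum 1 such that
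$$p_{ab}y_b>p_{ba}y_a,\qquad p_{bc}y_c>p_{cb}y_b,\qquad p_{ca}y_a>p_{ac}y_c.$$
Put $u_v=(1-y_v)/2$. These numbers sum to 1, and
$$(u_c+p_{ca}u_b)-(u_a+p_{ac}u_b)=p_{ca}y_a-p_{ac}y_c>0.$$
So $u_c+p_{ca}u_b>1/2$, and the two cyclic analogues hold as well.

Suppose the desired protocols exist, and let $g$ denote the expected outcome under the model, given all first choices. Start from a list with $u_vn+O(1)$ first places for each $v$. For any one voter, with the others' first choices fixed, Lemma 1 gives the following.

- If she is a $b$-voter, then $g_a\le p_{ac}F(\{a\})+p_{ca}(1-F(\{b,c\}))$.
- If she is an $a$-voter, then $g_a=F(\{a\})$.
- If she is a $c$-voter, then $g_a\ge1-F(\{b,c\})$.

So the expectation of $g_a$ cannot decrease when a $b$-voter is turned into an $a$-voter with probability $p_{ac}$, and into a $c$-voter otherwise. Do this independently to all $b$-voters, one at a time. The share of $c$ then converges in probability to $u_c+p_{ca}u_b>1/2$. Since the protocols respect clear majorities, the original list must have $g_a=o(1)$. The cyclic arguments give $g_b=o(1)$ and $g_c=o(1)$ on the same list, which contradicts $g_a+g_b+g_c=1$. ∎
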